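\documentclass[DIV12]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dom}{dom}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\lmodels}{\models_{T}}

\title{Provenance Circuits for Treelike Instances\\without Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The provenance of a fixed guarded second-order query on an instance of bounded
treewidth can be computed in linear time, as a Boolean circuit of bounded
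treewidth. Amarilli, Bourhis, and Senellart~\cite{abs} derived this from the
translation of queries to tree automata. This article gives a short proof that
works with circuits throughout, and whose only nontrivial external ingredient is
the linear-time computation of tree decompositions. Atoms become disjunctions
over the bags, connectives become single gates, and quantifiers are removed by
the classical sum-product recurrence, written so that it can be applied to its
own output. Under the same assumptions, other weights in that recurrence give
monotone circuits for monotone queries, $\NN[X]$-provenance for unions of
conjunctive queries, answer counting, and probability evaluation on
block-independent-disjoint instances.
\end{abstract}

\section{Introduction}\label{sec:intro}

Courcelle's theorem~\cite{courcelle} says that a fixed sentence of monadic
second-order logic (MSO) can be evaluated in linear time on instances of bounded
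treewidth, also called \emph{treelike} instances. Amarilli, Bourhis, and
Senellart~\cite{abs} obtained much more in the same time: a circuit of bounded
treewidth that tells which \emph{subinstances} satisfy the query. Their theorem
covers guarded second-order logic (GSO), and such \emph{provenance circuits}
account for the tractability of several counting and probabilistic problems.

Their proof is a chain of translations. GSO is reduced to MSO~\cite{gho}. The
instance is encoded as a tree over a finite alphabet, and the query is rewritten
to speak about encodings~\cite{ffg}. The new query is compiled to a tree
automaton~\cite{tw}, which is adapted to read encodings with deleted facts. Last,
the automaton is unfolded into a circuit, with a gate for each node and state.
Later work avoids some of these steps, but still goes through an intermediate
formalism, such as state spaces built from the formula~\cite{km} or propositional
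encodings~\cite{bh}.

The point of this article is that \emph{the last step suffices, if it is
iterated}. When a circuit is laid out along a tree, the values of its gates at a
node can serve as a state. Creating a gate for each node and state gives a new
circuit along the same tree, in which any set of inputs can be quantified away by
substituting constants. As the result is again an ordinary circuit, negation and
conjunction cost one gate each. There is thus no product construction,
determinization, or composition theorem to prove, and no final translation to
circuits. The step itself is classical message passing~\cite{ls,darwiche03}; we
prove the form that we need in Section~\ref{sec:sum}.

Section~\ref{sec:prov} deduces the main theorem of~\cite{abs} in full
(Theorem~\ref{thm:main}), by induction on the query. We use one Boolean variable
for each symbol and each tuple contained in a bag. Facts and quantified relations
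of any arity are then treated alike, so neither tree encodings nor the reduction
to MSO are needed.

Section~\ref{sec:semirings} obtains the other two provenance theorems for
treelike instances in~\cite{abs}, on monotone queries and on the polynomial
provenance of unions of conjunctive queries. Each needed its own automaton
constructions, and each is now a choice of weights. Section~\ref{sec:app} treats
counting and probabilities in the same way. The contribution is the proof rather
than the statements; Section~\ref{sec:related} gives the origin of its
ingredients and compares it to the closest alternatives.

\section{Preliminaries}\label{sec:prelim}

A \emph{signature} $\sigma$ is a finite set of relation names with positive
arities. An \emph{instance} $I$ is a finite set of facts $R(\tup a)$ with
$R\in\sigma$, and $\dom(I)$ is the set of elements that occur in them. A tuple is
\emph{guarded} in $I$ if some fact of $I$ contains all its elements. A \emph{GSO
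query} is a second-order sentence over $\sigma$, with equality and without
constants or functions. On an instance $I$, its first-order variables range over
$\dom(I)$, and its second-order variables range over sets of tuples guarded
in~$I$. Every element of $\dom(I)$ is guarded, so this includes MSO. We take
$\neg$, $\wedge$, $\exists$ as primitive and the rest as abbreviations.

A \emph{tree decomposition} of $I$ is a rooted tree $T$ with a \emph{bag}
$B_t\subseteq\dom(I)$ at each node~$t$, such that the elements of each fact lie
in a common bag, and the nodes whose bags contain a given element form a
connected subtree. Its \emph{width} is $\max_t|B_t|-1$, and the \emph{treewidth}
of $I$ is the least possible width. We use Bodlaender's
algorithm~\cite{bodlaender}, applied to the Gaifman graph: for fixed $\sigma$ and
$k$, given $I$ of treewidth at most $k$, it computes a tree decomposition of
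width at most $k$ in time $O(|I|)$. By duplicating bags, we ensure that every
node has at most two children, still with $|T|=O(|I|)$. Time is measured in the
usual RAM model, on nonempty inputs whose elements are integers in $O(|I|)$.

A \emph{Boolean circuit} is an acyclic network of input gates (its
\emph{variables}), constants $0$ and $1$, NOT-gates, and binary AND- and
OR-gates, with one output gate. It is \emph{monotone} if it has no NOT-gate. We
write $\nu\models C$ if the output of $C$ is $1$ under the valuation $\nu$ of its
variables. An \emph{arithmetic circuit} has variables, constants $0$ and $1$, and
binary gates $+$ and~$\times$; it computes a polynomial with coefficients in
$\NN$. Longer sums and products stand for chains of binary gates starting from
$0$ and $1$ respectively, and likewise for $\bigvee$ and $\bigwedge$. As
in~\cite{abs}, the \emph{treewidth} of a circuit is that of the instance having
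one fact per gate, which lists the gate and its operands.

\section{Summation Circuits on Trees}\label{sec:sum}

This section is only about circuits. Fix a rooted tree $T$ whose nodes have at
most two children. We consider circuits that compute bottom-up along $T$, each
variable being readable on a connected part of the tree. When a node $t$ is
given, the index $u$ always ranges over its children.

\begin{definition}\label{def:tcircuit}
A \emph{layout} of a finite set $V$ of variables is a family of subsets
$(V_t)_{t\in T}$ such that, for each $v\in V$, the nodes $t$ with $v\in V_t$ form
a nonempty connected subtree. The top node of this subtree is the \emph{home}
$h(v)$ of $v$.

Given a layout, a \emph{$T$-circuit} on $V$ is a circuit with variables $V$ whose
other gates are divided into disjoint \emph{cells} $(C_t)_{t\in T}$, such that
the output is in the root cell and each operand of a gate of $C_t$ is in $V_t$,
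in $C_t$, or in the cell of a child of $t$. Its \emph{load} is
$\max_t|V_t\cup C_t|$.
\end{definition}

A $T$-circuit of load $w$ has treewidth less than $3w$. Indeed, take the bags
$V_t\cup C_t\cup\bigcup_u C_u$. Each gate of $C_t$ is with its operands in the
bag of $t$, and occurs only there and in the parent bag; the occurrences of each
variable are connected by definition.

\begin{definition}
For a Boolean circuit $C$ on $V$, introduce two variables $\lambda_{v,0}$ and
$\lambda_{v,1}$ for each $v\in V$. The \emph{model polynomial} of $C$ is
\[
  P_C=\sum_{\nu\models C}\ \prod_{v\in V}\lambda_{v,\nu(v)} .
\]
\end{definition}

We lay out $\lambda_{v,0}$ and $\lambda_{v,1}$ on the same nodes as $v$.
Everything will follow from the next lemma.

\begin{lemma}\label{lem:sum}
Given a Boolean $T$-circuit $C$ of load $w$, one can construct in time
$2^{O(w)}|T|$ an arithmetic $T$-circuit of load $2^{O(w)}$ that computes $P_C$.
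\end{lemma}

\begin{proof}
A \emph{state} at $t$ is a map $\alpha\colon V_t\cup C_t\to\{0,1\}$. A family
$(\beta_u)_u$ of states at the children of~$t$ (the empty family, if $t$ is a
leaf) \emph{fits} $\alpha$ if:
\begin{enumerate}
\item[(i)] each $\beta_u$ agrees with $\alpha$ on $V_t\cap V_u$; and
\item[(ii)] $\alpha$ gives each gate of $C_t$ the result of applying its
  operation to its operands, whose values are read from $\alpha$ and the
  $\beta_u$.
\end{enumerate}
In the cell of $t$ of the new circuit, compute for each state $\alpha$ at $t$
\begin{equation}\label{eq:rec}
  g_{t,\alpha}\;=\;\Bigl(\prod_{v\,:\,h(v)=t}\lambda_{v,\alpha(v)}\Bigr)\times
  \sum_{(\beta_u)_u\text{ fits }\alpha}\ \prod_u g_{u,\beta_u}.
\end{equation}
The output is the sum of the $g_{t,\alpha}$ where $t$ is the root and $\alpha$
maps the output of $C$ to $1$. A node and its children have at most $2^{3w}$
combinations of states, which gives the bounds on load and time.

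Call a choice of states $(\alpha_t)_{t\in T}$ \emph{consistent} if
$(\alpha_u)_u$ fits $\alpha_t$ at every node $t$. Expanding~\eqref{eq:rec} by
distributivity, from the root down, we find that the output is the sum of
$\prod_{v\in V}\lambda_{v,\alpha_{h(v)}(v)}$ over the consistent choices that map
the output of $C$ to $1$.

In a consistent choice, all states that mention a variable give it the same
value, by (i) and connectedness. This defines a valuation $\nu$ of $V$. By (ii)
and induction on the gates of $C$, every gate then receives its value under
$\nu$. Conversely, evaluating $C$ under any valuation gives a consistent choice.
So consistent choices are in bijection with valuations, and the sum is $P_C$.
\end{proof}

To \emph{give $v$ the weights $(c_0,c_1)$} is to substitute $c_0$ for
$\lambda_{v,0}$ and $c_1$ for $\lambda_{v,1}$ in this circuit. An identity of
polynomials over $\NN$ holds in every commutative semiring, so we may also take
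the \emph{Boolean reading} of the circuit and of $P_C$, where $+$ is $\vee$ and
$\times$ is $\wedge$. If each weight is $0$, $1$, or a possibly negated variable
laid out like $v$, the result is still a $T$-circuit. Its load at most triples,
as each substituted operand needs at most one new gate, which we put in the cell
that reads it.

\begin{corollary}\label{cor:exists}
Given a Boolean $T$-circuit $C$ on $V$ of load $w$ and a set $Y\subseteq V$, one
can construct in time $2^{O(w)}|T|$ a Boolean $T$-circuit on $V\setminus Y$, of
load $2^{O(w)}$, that accepts exactly the restrictions of the valuations accepted
by $C$.
\end{corollary}

\begin{proof}
Take the Boolean reading, with weights $(1,1)$ for $v\in Y$ and $(\neg v,v)$ for
$v\notin Y$. The term of $P_C$ for $\nu$ becomes the test that the input equals
$\nu$ outside $Y$.
\end{proof}

\section{Provenance on Tree Decompositions}\label{sec:prov}

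We now turn to queries. The object to compute is the following.

\begin{definition}[\cite{abs}]
A \emph{provenance circuit} of a query $q$ on an instance $I$ is a Boolean
circuit whose variables are the facts of $I$ and which, for every $J\subseteq I$,
accepts the characteristic function of $J$ iff $J\models q$.
\end{definition}

Let $T$ be a tree decomposition of $I$ of width at most $k$, as in
Section~\ref{sec:prelim}. A tuple is \emph{local} if some bag contains all its
elements. In particular, tuples guarded in a subinstance of $I$ are local. A
\emph{symbol} is a relation name, a second-order variable, or a first-order
variable; the latter are given arity~$1$.

\begin{definition}
For a finite set $S$ of symbols, $V(S)$ consists of a Boolean variable
$X(\tup a)$ for each $X\in S$ and each local tuple $\tup a$ of the arity of $X$.
An \emph{$S$-assignment} is a valuation of $V(S)$ that makes exactly one $x(a)$
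true for each first-order $x\in S$.
\end{definition}

An $S$-assignment $\nu$ thus interprets first-order variables as elements of
$\dom(I)$, and other symbols as sets of local tuples. We write
$\nu\lmodels\phi$ if the formula $\phi$ is true under $\nu$ when quantifiers
have these same ranges. Relation names count as free symbols of $\phi$.

We lay out $X(\tup a)$ on the nodes whose bags contain all elements of $\tup a$.
These nodes are connected, being an intersection of subtrees, and each node
receives at most $(k+1)^r$ variables per symbol of arity $r$. For fixed $k$ and
$S$, one top-down pass builds this layout in time $O(|T|)$: at each node, reuse
the parent's variables for tuples contained in the parent's bag, and create new
variables for the other tuples.

\begin{proposition}\label{prp:formula}
Fix $k$, a second-order formula $\phi$, and a finite set $S$ containing its free
symbols. One can construct in time $O(|T|)$ a Boolean $T$-circuit on $V(S)$, of
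load bounded in terms of $k$, $\phi$, and $S$, that accepts exactly the
$S$-assignments $\nu$ with $\nu\lmodels\phi$.
\end{proposition}

\begin{proof}
First, being an $S$-assignment can be tested with constant load. For each
first-order $x\in S$, the cell of $t$ computes the two-bit number
\[
  c_t=\min\Bigl(2,\ \sum_{a\,:\,h(x(a))=t}x(a)+\sum_u c_u\Bigr),
\]
and the root checks that its number is $1$. We conjoin these tests to the result
of each step below, so we need only be correct on $S$-assignments. We proceed by
induction on $\phi$, for all $S$.

\emph{Atoms.} For $X(x_1,\dots,x_r)$, the cell of $t$ computes
\[
  o_t=\bigvee_{\tup a\in B_t^{\,r}}
  \bigl(X(\tup a)\wedge x_1(a_1)\wedge\dots\wedge x_r(a_r)\bigr)
  \ \vee\ \bigvee_u o_u .
\]
At the root, this says that the values of $x_1,\dots,x_r$ form a tuple of $X$. An
equality $x=y$ is handled by the same formula, as the atom $x(y)$.

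\emph{Connectives.} For $\neg\psi$, add a NOT-gate to the root cell of the
circuit for $\psi$. For $\psi\wedge\psi'$, take the cellwise union of the two
circuits, sharing the variables, and add an AND-gate to the root cell.

\emph{Quantifiers.} For $\exists X\,\psi$, with $X$ of first or second order,
rename $X$ so that $X\notin S$. Take the circuit for $\psi$ and $S\cup\{X\}$, and
apply Corollary~\ref{cor:exists} with $Y=V(\{X\})$.

The number of steps depends only on $\phi$. Each step turns constant load into
constant load, and takes time $O(|T|)$.
\end{proof}

The main theorem follows once the quantifiers are restricted to the subinstance.

\begin{theorem}[{\cite[Section~4]{abs}}]\label{thm:main}
Fix $k\in\NN$ and a GSO query $q$ over $\sigma$. Given a $\sigma$-instance $I$ of
treewidth at most $k$, one can construct in time $O(|I|)$ a provenance circuit of
$q$ on $I$ whose treewidth is bounded by a constant independent of $I$.
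\end{theorem}

\begin{proof}
Compute $T$. Every $J\subseteq I$ is a $\sigma$-assignment, under which the
formula
\[
  \gamma(x_1,\dots,x_r)=\bigvee_{R\in\sigma}\exists\tup y\,
  \Bigl(R(\tup y)\wedge\bigwedge_{i}\bigvee_{j}x_i=y_j\Bigr)
\]
defines the $r$-tuples guarded in $J$; for $r=1$, it defines $\dom(J)$. Let $q^*$
be obtained from $q$ by keeping atoms and connectives and setting
\[
  (\exists x\,\psi)^*=\exists x\,\bigl(\gamma(x)\wedge\psi^*\bigr),\qquad
  (\exists X\,\psi)^*=\exists X\,
  \bigl(\forall\tup x\,(X(\tup x)\to\gamma(\tup x))\wedge\psi^*\bigr).
\]
Tuples guarded in $J$ are local, so each quantifier of $q$ gets exactly the range
that it has on~$J$. Hence $J\lmodels q^*$ iff $J\models q$.

Apply Proposition~\ref{prp:formula} to $q^*$ with $S=\sigma$. Match the variables
$R(\tup a)$ with the facts of $I$ by radix sort, in linear time, and replace each
use of an unmatched variable by a constant $0$. The result is a provenance
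circuit. It is a $T$-circuit of constant load, so it has constant treewidth.
\end{proof}

The load grows by one exponential for each nested quantifier, so the constants
are nonelementary in $q$, as in~\cite{abs}. This is where the subset construction
has gone. In Corollary~\ref{cor:exists}, the true gates $g_{t,\alpha}$ describe a
set of states at $t$, and the next use of Lemma~\ref{lem:sum} enumerates such
sets just because it enumerates gate values. No separate argument is needed for
this.

\section{General Semirings}\label{sec:semirings}

Semiring provenance~\cite{gkt} calls for circuits without negation. The circuit
of Lemma~\ref{lem:sum} has none, even when $C$ does. We first use this for
\emph{monotone} queries, which remain true when facts are added.

\begin{theorem}[{\cite[Section~5]{abs}}]\label{thm:mono}
If $q$ is monotone, the circuit of Theorem~\ref{thm:main} can be made monotone,
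still in linear time and with constant treewidth.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sum} to the $T$-circuit built for Theorem~\ref{thm:main},
and take the Boolean reading with weights $(1,F)$ for each fact $F$. This gives a
monotone $T$-circuit of constant load for
$\bigvee_{J\subseteq I,\,J\models q}\bigwedge_{F\in J}F$. It accepts $J'$ iff some
subset of $J'$ satisfies $q$, that is, iff $J'\models q$.
\end{proof}

Next, a \emph{union of conjunctive queries} (UCQ) is a disjunction of
\emph{conjunctive queries} $\exists\tup x\,\bigwedge_{j=1}^m R_j(\tup x_j)$,
where the $\tup x_j$ are tuples of variables from $\tup x$. Atoms may be
repeated. The provenance of a UCQ in any commutative semiring is an evaluation of
the following polynomial~\cite{gkt}.

\begin{definition}
A \emph{match} of the conjunctive query above in $I$ is a map
$f\colon\tup x\to\dom(I)$ with $R_j(f(\tup x_j))\in I$ for all $j$. The
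\emph{$\NN[X]$-provenance} of this query is the sum of
$\prod_{j=1}^m R_j(f(\tup x_j))$ over all matches $f$, with the facts of $I$ as
indeterminates. That of a UCQ is the sum over its disjuncts.
\end{definition}

\begin{theorem}[{\cite[Section~5]{abs}}]\label{thm:ucq}
Fix $k\in\NN$ and a UCQ $q$. Given an instance $I$ of treewidth at most $k$, one
can construct in time $O(|I|)$ an arithmetic circuit for the $\NN[X]$-provenance
of $q$ on~$I$.
\end{theorem}

\begin{proof}
It suffices to treat one disjunct. Take a fresh symbol $Y_j$ for each atom, and
apply Proposition~\ref{prp:formula} and then Lemma~\ref{lem:sum} to
\[
  \phi=\bigwedge_{j=1}^m\forall\tup z\,
  \bigl(Y_j(\tup z)\leftrightarrow\tup z=\tup x_j\bigr),
  \qquad S=\tup x\cup\{Y_1,\dots,Y_m\}.
\]
There is exactly one satisfying assignment for each $f\colon\tup x\to\dom(I)$
such that all the $f(\tup x_j)$ are local, namely the one with
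$Y_j=\{f(\tup x_j)\}$. These maps include all matches. Give $Y_j(\tup a)$ the
weights $(1,R_j(\tup a))$ if $R_j(\tup a)\in I$ and $(1,0)$ otherwise, and give
all other variables the weights $(1,1)$. The term for $f$ becomes
$\prod_jR_j(f(\tup x_j))$ if $f$ is a match, and $0$ if it is not.
\end{proof}

\begin{example}
Let $q=\exists xyz\,R(x,y)\wedge R(x,z)$, and let $I$ consist of $F=R(a,b)$ and
$G=R(a,c)$. The nonzero terms are those where each of $Y_1$ and $Y_2$ is
$\{(a,b)\}$ or $\{(a,c)\}$, and they sum to $F^2+2FG+G^2$. Exponents and
coefficients arise because distinct variables receive the same weight, so the
construction does not have to track multiplicities.
\end{example}

\section{Applications}\label{sec:app}

Numerical weights give two further known results, whose proofs are in
Appendix~\ref{apx:app}. Following~\cite{abs}, an algorithm is \emph{ra-linear} if
it takes linear time with unit-cost rational arithmetic, and polynomial time when
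bit operations are counted.

\paragraph{BID instances.}
In a \emph{block-independent-disjoint} (BID) instance, each relation has
designated key positions, and the facts that share a relation and a key form a
\emph{block}. Each fact has a rational probability, and these sum to at most $1$
in each block. A random subinstance keeps at most one fact per block, with these
probabilities, independently across blocks.

\begin{theorem}[{cf.~\cite[Section~6]{abs}}]\label{thm:bid}
For fixed $k$ and a fixed GSO query $q$, the probability of $q$ on a BID instance
whose underlying instance has treewidth at most $k$ can be computed in ra-linear
time.
\end{theorem}

The proof puts the key constraints in the formula and the probabilities in the
weights. No circuit for drawing a fact from each block is needed.

\paragraph{Counting.}
With weights $0$ and $1$, we can count the answers of a formula.

\begin{theorem}[{cf.~\cite{als,abs}}]\label{thm:count}
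For fixed $k$ and a fixed GSO formula $q(\tup x)$ with free first-order
variables, the number of answers of $q$ on an instance of treewidth at most $k$
can be computed in ra-linear time.
\end{theorem}

\section{Related Work}\label{sec:related}

\paragraph*{Message passing.}
Recurrence~\eqref{eq:rec} is the junction-tree algorithm~\cite{ls}, recorded as
an arithmetic circuit in the manner of Darwiche~\cite{darwiche03}, whose network
polynomial corresponds to $P_C$. It also has the shape of the translation from
automata to circuits in~\cite{abs}. Forgetting a variable by setting both of its
literals to true is the standard operation on decomposable negation normal forms
(DNNFs)~\cite{darwiche01}, and varying the semiring and the weights is known as
algebraic model counting~\cite{kimmig}. In~\cite{abs}, message passing is run on
the finished provenance circuit to compute probabilities; here it also builds
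that circuit.

\paragraph*{Knowledge compilation.}
Capelli and Mengel~\cite{cm} showed that quantification costs one exponential in
the width of a structured deterministic DNNF, extending a result of Chen on
quantified formulas~\cite{chen}. Amarilli, Capelli, Monet, and
Senellart~\cite{acms} compile bounded-treewidth circuits to that class, and
combine the two results to quantify circuits. So Corollary~\ref{cor:exists} is
known in substance. That route has two constructions: a compilation that records
which guessed gate values have been justified, and a subset construction that
restores determinism and provides negation. A $T$-circuit lets each gate be
checked at one node, and need not be deterministic or decomposable, which leaves
only~\eqref{eq:rec}.

\paragraph*{Bounded treewidth.}
The closest overall plan is that of Bannach and Hecher~\cite{bh}, who reprove
Courcelle's theorem by grounding MSO to propositional logic and eliminating
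quantifiers while controlling treewidth. They produce instances of SAT, MaxSAT,
and \#SAT, with sharper quantitative bounds than ours. With circuits in place of
such encodings, there is no normal form to restore, and the object obtained is
already the provenance. Ku\v{c}era and Martinek~\cite{km} represent the models of
MSO formulas on treelike graphs by decision diagrams of linear size, over Boolean
variables like our $x(a)$ and $X(\tup a)$. They use a nice decomposition and a
vertex coloring, define state spaces by induction on the formula, and then
translate the resulting dynamic program to a diagram. Courcelle's theorem also
has proofs by logical types~\cite{makowsky} and by games~\cite{klr}. These must
show that their summaries compose and are finite in number, and obtaining
provenance from them still takes a translation like~\eqref{eq:rec}. Our proof
keeps that translation and dispenses with the summaries.

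\section{Conclusion}

For fixed queries on instances of bounded treewidth, one sum-product recurrence
yields the Boolean, monotone, and polynomial provenance constructions
of~\cite{abs}. It can be iterated because its input and output are circuits along
the same tree. We have not improved the dependence on the query, and we have not
revisited the results of~\cite{abs} on probabilistic XML or on automata given as
input.

\appendix

\section{Proofs for Section~\ref{sec:app} (Applications)}\label{apx:app}

Both proofs apply Proposition~\ref{prp:formula} and Lemma~\ref{lem:sum} to a
fixed formula, and evaluate the circuit on rational weights in $[0,1]$. This
takes $O(|I|)$ arithmetic operations. By the expansion in the proof of
Lemma~\ref{lem:sum}, each intermediate value is a sum of $2^{O(|I|)}$ products of
$O(|I|)$ weights. Writing all weights over a common denominator shows that these
values have polynomial bit length, so the evaluation is ra-linear. It remains to
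give the formulas and weights. We use the translation $q^*$ from the proof of
Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:bid}]
Write facts as $R(\tup a,\tup b)$, where $\tup a$ is the key. Let $p(F)$ be the
probability of $F$, with $p(F)=0$ for $F\notin I$. For each $R$, take a new
symbol $N_R$ whose arity is the length of the key. This arity may be $0$, which
Proposition~\ref{prp:formula} allows, the empty tuple being contained in every
bag. Let $S$ consist of $\sigma$ and the $N_R$. Conjoin to $q^*$, for each $R$,
the formulas
\begin{gather*}
  \forall\tup x\tup y\tup y'\,
  \bigl(R(\tup x,\tup y)\wedge R(\tup x,\tup y')\to\tup y=\tup y'\bigr),\\
  \forall\tup x\,\Bigl(N_R(\tup x)\leftrightarrow
  \bigl((\exists Z\,Z(\tup x))\wedge\neg\exists\tup y\,R(\tup x,\tup y)\bigr)\Bigr).
\end{gather*}
Under $\lmodels$, the subformula $\exists Z\,Z(\tup x)$ says that $\tup x$ is
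local. So $N_R$ is forced to be the set of local tuples that are not the key of a
chosen $R$-fact. Give each $F\in V(\sigma)$ the weights $(1,p(F))$, and give
$N_R(\tup a)$ the weights $\bigl(1,\,1-\sum_{\tup b}p(R(\tup a,\tup b))\bigr)$.
These sums are computed in ra-linear time after a radix sort on keys.

An assignment that chooses a fact outside $I$ contributes $0$. The other
satisfying assignments are in bijection with the $J\subseteq I$ that satisfy $q$
and have at most one fact per block. In the term for~$J$, each block contributes
the probability of its chosen fact, or the probability of choosing none, and all
other factors are $1$. This term is therefore the probability of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Use $q^*(\tup x)$ with $S=\sigma\cup\tup x$. Give $F\in V(\sigma)$ the weights
$(0,1)$ if $F\in I$ and $(1,0)$ otherwise, and give all other variables the
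weights $(1,1)$. A satisfying assignment contributes $1$ if it interprets
$\sigma$ as $I$, and $0$ otherwise. Those that contribute $1$ are in bijection
with the answers of $q$ on $I$.
\end{proof}

\end{document}
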